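# Smooth Simulation of Unstable Dynamical Systems by Recurrent Neural Nets

Claude

*Autonomous unpublished manuscript*

## Abstract

Under an incremental stability hypothesis, a dynamical system can be simulated for all time by a recurrent neural net whose initial state is an affine function of the initial state of the system. We ask how regular this encoding map can be when stability is dropped. We show that every bounded system without inputs, chaotic or not, can be simulated for all time, from every initial condition in a compact set, with a linear decoder and an encoder of class $C^r$ for any finite $r$. The same holds for controlled systems that forget their inputs, even if they never forget their initial state. The result is sharp: there are real-analytic systems in $\mathbb R^3$ that no net simulates with a $C^\infty$ encoder. For these systems, the least exponential rate at which a net must amplify perturbations in order to admit a $C^r$ encoder is of exact order $r$.

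**Keywords:** Dynamical systems, recurrent neural nets, simulation, infinite horizon, chaos, smoothness.

## 1. Introduction

A simulation of a dynamical system by a recurrent neural net has three parts: the net, an *encoder* that converts the initial state of the system into an initial state of the net, and a *decoder* that converts states back. The regularity of the encoder determines how faithfully the geometry of the state space is carried into the model. We study how much of this regularity can be kept when the simulation has to remain accurate forever.

On a finite horizon, affine encoders suffice (Sontag, 1992; Funahashi and Nakamura, 1993). Hanson and Raginsky (2020) showed that they also suffice on the infinite horizon under an incremental stability hypothesis. Later guarantees that are uniform in time likewise restrict the dynamics. Bishop (2022) assumes contraction on average, and Álvarez-López et al. (2026) assume fading memory. Ságodi and Park (2026) treat Morse–Smale systems and normally hyperbolic attractors, but discard a set of initial conditions of small measure. None of these results covers a chaotic flow.

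If nothing is required of the encoder, instability is a lesser obstacle. One can write a whole trajectory into the digits of an initial state and let a chaotic model read them out. Storing unlimited information in a few real numbers is a familiar device (Siegelmann and Sontag, 1994; Bournez and Pouly, 2020). However, digits jump as the initial condition varies, and the definition of simulation demands a continuous encoder. Differentiability is more delicate still. For hyperbolic automorphisms of tori, for example, the orbits of continuous paths are quite flexible (Hancock, 1978), while those of rectifiable paths are rigid (Mañé, 1979).

We show that every finite order of smoothness can nevertheless be attained (Theorem 4), and that infinite order cannot, even for analytic systems (Theorem 11). The main idea is to replace digits by layers of smooth bumps. Near the edge of a bump, one cannot tell from an approximate value whether the bump is present, so the next layer carries a copy of the unreadable bits. The map that removes a layer is then affine and expanding in the stored values near every relevant orbit, and this structure survives approximation by a net.

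## 2. Dynamical systems and input forgetting

We study systems

$$\dot x=f(x,u),\qquad y=Hx,\qquad x(t)\in\mathbb R^n,\quad u(t)\in\mathbb R^m, \tag{1}$$

where $f$ is $C^1$ and $H$ is a matrix. The set $\mathcal U$ of inputs consists of the measurable $u$ with $\sup_t|u(t)|\le R$. We write $|\cdot|$ for the Euclidean norm, $|\cdot|_\infty$ for the maximum norm, and $\varphi^u_{s,t}(\xi)$ for the solution with $x(s)=\xi$. The case $m=0$ is allowed.

**Definition 1** *System (1)* forgets its inputs *on a set $\mathcal K$ if for every $\varepsilon>0$ there is $T>0$ such that*

$$|\varphi^u_{0,t}(\xi)-\varphi^v_{0,t}(\xi)|\le\varepsilon$$

*whenever $\xi\in\mathcal K$, $t\ge T$, and $u,v\in\mathcal U$ agree on $[t-T,t]$.*

This is a version of fading memory (Boyd and Chua, 1985) in which both trajectories start at the same point. It places no restriction on the dependence on $\xi$, and every system without inputs satisfies it.

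It also follows from uniform asymptotic incremental stability on a bounded invariant set $\mathcal X\supset\mathcal K$. That property means $|\varphi^u_{s,t}(\xi)-\varphi^u_{s,t}(\xi')|\le\beta(|\xi-\xi'|,t-s)$ for some $\beta$ of class $\mathcal{KL}$, and it bounds the difference in Definition 1 by $\beta(\operatorname{diam}\mathcal X,T)$. The same argument covers an incrementally stable plant driven both by $u$ and by an arbitrary bounded autonomous system.

## 3. Approximate simulation

Fix a strictly increasing $C^\infty$ function $\sigma:\mathbb R\to(0,1)$ with limits $0$ and $1$, such as the logistic function, and let $\sigma_\ell$ denote its coordinatewise action on $\mathbb R^\ell$. A *recurrent neural net* is a system

$$\dot{\tilde x}=-\frac1\tau\tilde x+\sigma_{\tilde n}(\tilde A\tilde x+\tilde Bu),\qquad \tilde y=\tilde H\tilde x,\qquad \tau>0. \tag{2}$$

We use the notion of simulation of Sontag (1992) and Hanson and Raginsky (2020). The net *simulates* (1) *on $\mathcal K$ to accuracy $\varepsilon$ for all time* if there are a continuous encoder $\gamma:\mathbb R^n\to\mathbb R^{\tilde n}$ and a continuous decoder $\alpha:\mathbb R^{\tilde n}\to\mathbb R^n$ such that

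$$|x(t)-\alpha(\tilde x(t))|<\varepsilon,\qquad |y(t)-\tilde y(t)|<\varepsilon\qquad(t\ge0)$$

whenever $x(0)=\xi\in\mathcal K$, $\tilde x(0)=\gamma(\xi)$, and both systems receive the same $u\in\mathcal U$.

It is convenient to build nets from *$\tau$-neural systems*, by which we mean systems of the form

$$\dot z=-\frac1\tau z+G\sigma_\ell(Az+Bu+\mu)+\nu. \tag{3}$$

Feeding an affine function of the state of one $\tau$-neural system into another gives a $\tau$-neural system. Rescaling time preserves the form (3), with a different $\tau$.

We use the following approximation theorem (Pinkus, 1999, Theorem 4.1): for each $s\ge0$, finite sums $\sum_i c_i\sigma(a_i\cdot z+b_i)$ approximate any $C^s$ function, with its derivatives up to order $s$, uniformly on compact sets. Applying it to $F(z,u)+z/\tau$ shows that any $C^s$ vector field $F$ can be approximated in this sense by $\tau$-neural fields, for any prescribed $\tau$.

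## 4. Simulating unstable systems with smooth encoders

Let $\mathcal K\subset\mathbb R^n$ be compact. We make two assumptions.

**Assumption 2** *The solutions $\varphi^u_{0,t}(\xi)$ with $\xi\in\mathcal K$ and $u\in\mathcal U$ exist for all $t\ge0$ and lie in a common bounded set.*

**Assumption 3** *System (1) forgets its inputs on $\mathcal K$.*

**Theorem 4** *Under Assumptions 2 and 3, for every $\varepsilon>0$ and every integer $r\ge1$, some recurrent neural net simulates (1) on $\mathcal K$ to accuracy $\varepsilon$ for all time, with a linear decoder and an encoder of class $C^r$.*

### 4.1. Technical lemmas

The first lemma is essentially due to Sontag (1992); see also Hanson and Raginsky (2020, Lemma 8).

**Lemma 5** *For every system (3) there is a net (2), initialized by an affine function of $z(0)$, such that every affine function of $z(t)$ is a linear function of $\tilde x(t)$.*

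**Proof** Let $\tilde x=(\tilde x_1,\tilde x_2,\tilde x_3)\in\mathbb R^\ell\times\mathbb R^{\dim z}\times\mathbb R$. Put $x_*=\tau\sigma(0)$ and

$$z=G\tilde x_1+\tilde x_2-\tilde x_3\mathbf 1+\tau\nu\,\tilde x_3/x_*.$$

Give the first $\ell$ neurons the argument $Az+Bu+\mu\tilde x_3/x_*$, and give the others the argument $0$. Start from $\tilde x_1=0$ and $\tilde x_3=x_*$, with $\tilde x_2$ determined by $z(0)$. Then $\tilde x_3\equiv x_*$, and differentiating $z$ gives (3). Constants are multiples of $\tilde x_3$. ■

The next lemma adapts the two-phase method of Branicky (1995) for iterating a map by a differential equation.

**Lemma 6** *There is a planar neural system with a $1$-periodic solution $c(t)$, called the clock, with the following property. Let $\Phi(\zeta,p)=(\Phi_1(\zeta),\Phi_2(\zeta,p))$ be a smooth self-map of a Euclidean space with points $z=(\zeta,p)$. Let $\Omega$ be a compact set of pairs $(z,w)$ of such points, and let $\delta>0$ and $r\ge1$. Then there is a neural system with state $(z,w)$, driven by $c(t)$ and having the same time constant, such that:*

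1. *its time-one map is within $\delta$ of $(z,w)\mapsto(\Phi(z),\Phi(z))$ on $\Omega$, together with derivatives up to order $r+1$;*
2. *for initial states in $\Omega$ and $t\in[0,1]$, $z(t)$ is within $\delta$ of the segment from $z(0)$ to $\Phi(z(0))$;*
3. *the $\zeta$-components of $z$ and $w$ evolve independently of the $p$-components.*

**Proof** The field $(1-|c|^2)c+\mathrm ic$ on $\mathbb C$ has no zeros in the annulus $1/2\le|c|\le2$ and points into it on the boundary. A close neural approximation has the same properties, so it has a periodic orbit by the Poincaré–Bendixson theorem. Rescale time to make the least period $1$.

Choose continuous $1$-periodic functions $\kappa_1,\kappa_2\ge0$, supported modulo $1$ in $[0,1/2]$ and $[1/2,1]$ respectively, each with integral $\log(1/\eta)$ over a period. Consider

$$\dot w=\kappa_1(t)(\Phi(z)-w),\qquad \dot z=\kappa_2(t)(w-z).$$

In the first half-period, $w$ moves to $w^+=(1-\eta)\Phi(z)+\eta w$. In the second, $z$ moves along a segment to $(1-\eta)w^++\eta z$. For small $\eta$, the three properties hold with $\delta/2$.

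Since $c$ is injective on $\mathbb R/\mathbb Z$, each $\kappa_i$ is a uniform limit of polynomials in $c(t)$. Substitute such polynomials, and approximate the resulting field in $C^{r+1}$ by a neural field on a compact neighborhood of the trajectories. Do this separately for the $\zeta$-equations, so as to preserve property 3. Grönwall's inequality on $[0,1]$, applied to the system and its variational equations, gives properties 1 and 2. ■

We now describe the code. Fix integers $d,J\ge1$, and put

$$N=dJ+n(n+1),\qquad \Delta=\frac1{10N}.$$

Split the *channels* $1,\dots,N$ into *data groups* $\mathcal D_1,\dots,\mathcal D_d$ of size $J$ and *backup groups* $\mathcal E_1,\dots,\mathcal E_n$ of size $n+1$. Let $\Pi:\mathbb R^N\to\mathbb R^d$ take the average over each data group.

Let $\chi:\mathbb R\to[0,1]$ be smooth and $1$-periodic, equal to $0$ within distance $\Delta$ of $\mathbb Z$, and equal to $1$ at distance at least $2\Delta$ from $\mathbb Z$. For $\theta\in\mathbb R^n$, set

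$$\chi_{j,a}(\theta)=\chi(\theta_a-j/N),\qquad \chi_j=\prod_{a=1}^n\chi_{j,a}.$$

For each $\theta$ and $a$, at most one $j$ has $\chi_{j,a}(\theta)<1$. Hence

$$\chi_j(\theta)=1\quad\text{for all but at most } n\text{ channels } j. \tag{4}$$

This use of shifted grids goes back to Kolmogorov (1957).

Let $\vartheta$ be a smooth function equal to $0$ on $(-\infty,1/3]$ and to $1$ on $[2/3,\infty)$. For $q,q'\in\mathbb R^N$, define $\Psi=(\Psi_1,\dots,\Psi_N)$ by

$$S_j(\theta,q,q')=q_j+\sum_{a=1}^n\big(1-\chi_{j,a}(\theta)\big)\sum_{i\in\mathcal E_a}q_i',\qquad \Psi_j=\chi_j(\theta)\,\vartheta(S_j).$$

**Lemma 7** *Suppose that maps $\theta_k:\mathbb R^n\to\mathbb R^n$ and $g_k:\mathcal K\to[0,1]^d$, $k\ge0$, satisfy*

$$|\theta_{k+1}(\xi)-\theta_{k+1}(\xi')|_\infty\ge20N\,|\theta_k(\xi)-\theta_k(\xi')|_\infty, \tag{5}$$

$$|g_k(\xi)-g_k(\xi')|_\infty\le J^{-1}|\theta_k(\xi)-\theta_k(\xi')|_\infty. \tag{6}$$

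*Call the preimage under $\theta_k$ of a cube $(j/N)\mathbf 1+v+[0,1)^n$, $v\in\mathbb Z^n$, a $(k,j)$-cell. There are functions $\omega_{k,j}:\mathbb R^n\to\{0,1\}$, constant on $(k,j)$-cells, such that the vectors $b_k(\xi)$ with entries $\omega_{k,j}(\xi)\chi_j(\theta_k(\xi))$ satisfy:*

1. *$|\Pi b_k(\xi)-g_k(\xi)|_\infty\le(n+2)/J$ for $\xi\in\mathcal K$;*
2. *$\Psi(\theta_k(\xi),q,q')=b_k(\xi)$ whenever $\xi\in\mathbb R^n$ and both $|q-b_k(\xi)|_\infty$ and $|q'-b_{k+1}(\xi)|_\infty$ are at most $1/(3N)$.*

**Proof** *Step 1 - Data bits:* Let $j$ be the $i$th channel of $\mathcal D_l$. In each $(k,j)$-cell $Q$ that meets $\mathcal K$, pick $\xi_Q\in Q\cap\mathcal K$, and set $\omega_{k,j}=1$ on $Q$ exactly when $g_{k,l}(\xi_Q)\ge i/J$. Use $0$ on the other cells.

By (6), the bit at $\xi\in\mathcal K$ is $1$ if $i\le Jg_{k,l}(\xi)-1$ and $0$ if $i>Jg_{k,l}(\xi)+1$. The number of ones in $\mathcal D_l$ is therefore within $2$ of $Jg_{k,l}(\xi)$. Together with (4), this proves the first claim.

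*Step 2 - Backup bits:* Set these to $0$ at level $0$, and suppose that all bits at level $k$ are defined. Let $i\in\mathcal E_a$, and let $Q$ be a $(k+1,i)$-cell. For any channel $j$ and any $\xi\in Q$, call the pair $(j,\xi)$ *exposed* if

$$\chi_j(\theta_k(\xi))>0\quad\text{and}\quad\chi_{j,a}(\theta_k(\xi))<1.$$

By (5), $\theta_k(Q)$ has diameter at most $\Delta/2$ in the maximum norm. If $(j,\xi)$ and $(j',\xi')$ are exposed, then $(j-j')/N$ is within $4\Delta+\Delta/2<1/N$ of an integer, so $j=j'$. Moreover, every coordinate of $\theta_k(\xi)$ is farther than $\Delta$ from $j/N+\mathbb Z$, so $\xi$ and $\xi'$ lie in the same $(k,j)$-cell.

Thus all exposed pairs have the same bit $\omega_{k,j}(\xi)$. Give $\omega_{k+1,i}$ this value on $Q$, or the value $0$ if there is no exposed pair.

*Step 3 - Decoding:* Fix $\xi$ and $j$. If $\chi_j(\theta_k)=0$, the $j$th entries of both sides of the second claim vanish. Otherwise, Step 2 gives $\omega_{k+1,i}(\xi)=\omega_{k,j}(\xi)$ whenever $i\in\mathcal E_a$ and $\chi_{j,a}(\theta_k)<1$. Therefore

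$$S_j(\theta_k,b_k,b_{k+1})=\omega_{k,j}\Big[\chi_j(\theta_k)+\sum_a\big(1-\chi_{j,a}(\theta_k)\big)\sum_{i\in\mathcal E_a}\chi_i(\theta_{k+1})\Big].$$

Each inner sum is at least $1$ by (4), so the bracket is at least $\prod_a\chi_{j,a}+\sum_a(1-\chi_{j,a})\ge1$. Replacing $(b_k,b_{k+1})$ by $(q,q')$ changes $S_j$ by at most $(1+n(n+1))/(3N)\le1/3$. Hence $\vartheta(S_j)=\omega_{k,j}$. ■

The last lemma says that one neural system can play back every admissible family of signals from a smooth family of initial states.

**Lemma 8** *Fix $n,d,r\ge1$, $L\ge1$, and $\varepsilon>0$. There is a neural system without inputs, with an affine readout, that has the following property. Suppose that $\mathcal K\subset\mathbb R^n$ and that $g:\mathcal K\times\mathbb R_+\to[-L,L]^d$ satisfies*

$$|g(\xi,t)-g(\xi,t')|_\infty\le L|t-t'|,\qquad |g(\xi,t)-g(\xi',t)|_\infty\le Le^{Lt}|\xi-\xi'|_\infty.$$

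*Then there is a $C^r$ family of initial states, indexed by $\xi\in\mathbb R^n$, whose readouts $\hat g$ satisfy $|\hat g(\xi,t)-g(\xi,t)|_\infty<\varepsilon$ for all $\xi\in\mathcal K$ and $t\ge0$.*

**Proof** After an affine change of the readout, we may assume that $g$ takes values in $[0,1]^d$ and that $\varepsilon\le1$. Take $J=\lceil5(n+2)/\varepsilon\rceil$, define $N$ as above, and put

$$h=\frac{\varepsilon}{5L},\qquad\lambda=20N+1,\qquad\Lambda=\lambda+1,\qquad M=4\Lambda^{2r+2}.$$

A small $\delta\le\varepsilon/5$ will be chosen last. Constants denoted by $C$ do not depend on $\delta$, $k$, $\mathcal K$, or $g$.

*Step 1 - The system:* The state consists of an *address* $\zeta\in\mathbb C^n$ and a *register* $p=(q,q')\in\mathbb R^{2N}$. Where all $|\zeta_a|\ge1/2$, write $\theta_a=\arg(\zeta_a)/2\pi$ and set

$$\Phi_1(\zeta)=\big(e^{2\pi\mathrm i\lambda\theta_a}\big)_{a=1}^n,\qquad \Phi_2(\zeta,q,q')=\big(q',\,M(q-\Psi(\theta,q,q'))\big).$$

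These maps are well defined by periodicity. Extend them smoothly to all $\zeta$ by a cutoff. Apply Lemma 6, with $\Omega$ the set where all real or complex coordinates have modulus at most $2$. The readout is $\Pi q$, with $q$ taken from $z$.

*Step 2 - The address:* This part of the system is a product of solenoids, up to a small perturbation (Smale, 1967). Write the addresses in $z$ and $w$ as

$$(1+o_a)e^{2\pi\mathrm i\theta_a}\quad\text{and}\quad e^{2\pi\mathrm i\theta_a}+o_{n+a}+\mathrm i\,o_{2n+a},$$

with $(\theta,o)\in\mathbb R^n\times[-1/4,1/4]^{3n}$. Their time-one map does not involve the register, and it lifts to

$$(\theta,o)\mapsto(\lambda\theta,0)+e(\theta,o).$$

For small $\delta$, we have $|e|_\infty\le1/4$, and the derivatives of $e$ of orders $1,\dots,r+1$ have norm at most $1$ with respect to the maximum norm.

Let $(\theta_k(\xi),o_k(\xi))$ be the orbit of $(LJ\xi,0)$, and let primes denote values at a second point $\xi'$. If $|o_k-o_k'|_\infty\le|\theta_k-\theta_k'|_\infty$, as is true for $k=0$, then

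$$|\theta_{k+1}-\theta'_{k+1}|_\infty\ge(\lambda-1)|\theta_k-\theta'_k|_\infty,\qquad |o_{k+1}-o'_{k+1}|_\infty\le|\theta_k-\theta'_k|_\infty.$$

Induction gives (5). Since $e^{Lh}\le20N$, the samples $g_k(\xi)=g(\xi,kh)$ satisfy (6). Let $b_k$ be given by Lemma 7.

We also have

$$\|D^l(\theta_k,o_k)\|\le C\Lambda^{lk},\qquad1\le l\le r+1. \tag{7}$$

For $l=1$, this holds because the time-one map is $\Lambda$-Lipschitz. For $l\ge2$, the chain rule and induction on $l$ bound the norm at level $k+1$ by $\Lambda$ times the norm at level $k$, plus $C\Lambda^{lk}$. This gives (7) because $\Lambda^l>\Lambda$.

Each $\chi_j$ vanishes near the faces of the cubes on which its bits are assigned. Hence $b_k$ is smooth, and its derivatives also obey the bounds (7).

*Step 3 - An exact orbit of $\Phi_2$:* Define

$$\bar q_k=\sum_{i\ge0}M^{-i}b_{k+2i},\qquad\bar p_k=(\bar q_k,\bar q_{k+1}).$$

By the choice of $M$, these functions are $C^{r+1}$ and obey the bounds (7). They satisfy

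$$|\bar q_k-b_k|_\infty\le\frac1{M-1}\le\frac1{6N},\qquad\bar q_{k+2}=M(\bar q_k-b_k).$$

Let $\zeta_k$ be the address in $z$ at time $k$. The second claim of Lemma 7 gives

$$\Phi_2(\zeta_k,\bar p_k+s)=\bar p_{k+1}+\Gamma s\qquad\text{for }|s|_\infty\le\frac1{6N}, \tag{8}$$

where $\Gamma(q,q')=(q',Mq)$. Since $\|\Gamma^{-1}\|\le1$ and $\Gamma^2=MI$,

$$\|\Gamma^{-i-1}\|\le M^{-i/2}=2^{-i}\Lambda^{-(r+1)i}\qquad(i\ge0). \tag{9}$$

*Step 4 - A true orbit:* We use the Lyapunov–Perron method, with (9) serving as the usual domination condition for smoothness (Hirsch et al., 1977).

Write the registers in $z$ and $w$ at time $k$ as $\bar p_k+s_k$ and $\bar p_k+s_k+v_k$. If $|(s_k,v_k)|_\infty\le1/(6N)$, the state lies in $\Omega$. By (8), the orbit equations are then

$$s_{k+1}=\Gamma s_k+E'_k,\qquad v_{k+1}=E''_k,\qquad(E'_k,E''_k)=E(\theta_k,o_k,\bar p_k+s_k,v_k), \tag{10}$$

where $E$ is a fixed function of $C^{r+1}$ norm at most $C\delta$.

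Let $\mathcal B$ be the set of sequences of $C^{r+1}$ functions $(s_k,v_k)$ on $\mathbb R^n$ such that

$$\|D^l(s_k,v_k)\|\le\frac{\Lambda^{lk}}{6N},\qquad0\le l\le r+1.$$

Define an operator $(s,v)\mapsto(\hat s,\hat v)$ by

$$\hat s_k=-\sum_{i\ge0}\Gamma^{-i-1}E'_{k+i},\qquad\hat v_0=0,\qquad\hat v_{k+1}=E''_k.$$

Each term in the chain rule for $D^l(E'_k,E''_k)$ is a derivative of $E$, applied to derivatives of its arguments whose orders sum to $l$. On $\mathcal B$, we therefore have $\|D^l(E'_k,E''_k)\|\le C\delta\Lambda^{lk}$, and (9) gives

$$\|D^l(\hat s_k,\hat v_k)\|\le2C\delta\Lambda^{lk}.$$

Similarly, the operator is $C\delta$-Lipschitz in the supremum norm over $k$ and $\xi$.

Fix $\delta$ so small that the operator preserves $\mathcal B$ and is a contraction. Its iterates from zero converge uniformly to a fixed point, which solves (10). For each $k$, the iterates have uniformly bounded derivatives through order $r+1$, so their limit is $C^r$ by the Arzelà–Ascoli theorem.

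Initialize the clock at $c(0)$, the address at $(LJ\xi,0)$, and both registers at $\bar p_0(\xi)+s_0(\xi)$. This initial state is a $C^r$ function of $\xi$.

*Step 5 - The readout:* The $q$-components of $z(k)$ and $\Phi(z(k))$ are within $1/(3N)$ of $b_k$ and $b_{k+1}$, respectively. By Lemmas 6 and 7, for $\xi\in\mathcal K$ and $t\in[k,k+1]$,

$$|\Pi q(t)-g(\xi,ht)|_\infty\le\delta+\frac1{3N}+\frac{n+2}J+Lh<\varepsilon.$$

Speeding up time by the factor $1/h$ completes the construction. Only the initial state depends on $\mathcal K$ and $g$. ■

### 4.2. Proof of Theorem 4

It suffices to approximate the state, since we can take $\tilde H=H\alpha$ and decrease $\varepsilon$. After a cutoff outside the bounded set of Assumption 2, we may assume that $|f|\le L$ and that $f$ is $L$-Lipschitz in $x$, for all $x$ and all $|u|\le R$. Take $T$ from Definition 1 for the tolerance $\varepsilon/4$.

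The net will play back the zero-input trajectory $a(t)=\varphi^0_{0,t}(\xi)$ and use it to reset two copies of the system in turn. Choose Lipschitz, $6T$-periodic functions $\rho_0,\rho_1,\rho_2$ with values in $[0,1]$ such that:

- $\rho_0=0$ on $[0,5T]$ and $\rho_0>0$ on $(5T,6T)$;
- $\rho_1(t)=\rho_0(t+3T)$;
- $\rho_2=0$ on $[-T,T]$ and $\rho_2=1$ on $[2T,4T]$.

Starting all three variables at $\xi$, consider

$$\begin{aligned}\dot v_i&=f(v_i,u)+\kappa\rho_i\,(a-v_i),\qquad i=0,1,\\ \dot v_2&=\kappa\big(\rho_2v_0+(1-\rho_2)v_1-v_2\big).\end{aligned} \tag{11}$$

For $i=0,1$, we have $\frac{d}{dt}|v_i-a|\le2L-\kappa\rho_i|v_i-a|$ almost everywhere. At the right endpoint $t_1>0$ of any maximal interval on which $\rho_i>0$, it follows that

$$|v_i(t_1)-a(t_1)|\le\eta(\kappa):=2L\int_{-\infty}^0\exp\Big(-\kappa\int_s^0\rho_0\Big)\,ds.$$

By dominated convergence, $\eta(\kappa)\to0$ as $\kappa\to\infty$.

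On $[t_1,t_1+5T]$, the variable $v_i$ stays within $e^{5LT}\eta(\kappa)$ of $\varphi^u_{t_1,t}(a(t_1))$. The latter is the trajectory from $\xi$ under the input that is $0$ before $t_1$ and $u$ afterwards. It is therefore within $\varepsilon/4$ of $x(t)$ once $t\ge t_1+T$. Before its first reset, $v_i$ equals $x$.

These time intervals cover all times at which $v_i$ has positive weight in the equation for $v_2$. Since $|\dot x|\le L$, we obtain

$$|v_2(t)-x(t)|\le\frac\varepsilon4+e^{5LT}\eta(\kappa)+\frac L\kappa\qquad(t\ge0).$$

Fix $\kappa$ so that this is less than $\varepsilon/2$ and $\kappa\int_0^{6T}\rho_0>6LT$.

Write (11) as $\dot V=F(V,g,u)$, where $g=(a,\rho_0,\rho_1,\rho_2)$. Suppose that $\hat V$ has the same initial state and solves this equation with an additive error of size at most $\delta$. Then

$$\frac d{dt}|\hat v_i-v_i|\le(L-\kappa\rho_i)|\hat v_i-v_i|+\delta,\qquad i=0,1.$$

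The periodic coefficient has negative mean, and the equation for $v_2$ is a stable linear filter. Thus $|\hat V-V|\le C\delta$, with $C$ independent of $\xi$, $u$, and $t$. Choose $\delta$ with $C\delta<\min(1,\varepsilon/2)$.

The values of $(V,g)$ lie in a product of two balls. Enlarge both radii by $1$ and include all $|u|\le R$, to obtain a compact set on which $F$ is uniformly continuous. The signal $g$ satisfies the hypotheses of Lemma 8 for a suitable constant. Hence some $\tau$-neural system produces, from $C^r$ initial states, a signal $\hat g$ with $|\hat g-g|<1$ whose substitution for $g$ changes $F$ by at most $\delta/2$ on this set. Approximate $F$ there within $\delta/2$ by a $\tau$-neural field $\hat F$.

The solution of $\dot{\hat V}=\hat F(\hat V,\hat g,u)$ with $\hat V(0)=(\xi,\xi,\xi)$ satisfies $|\hat V-V|\le C\delta<1$ until it leaves the enlarged ball, so it never leaves. Consequently $|\hat v_2(t)-x(t)|<\varepsilon$ for all $t\ge0$. The whole cascade is $\tau$-neural, and Lemma 5 converts it into a net with a linear decoder and a $C^r$ encoder. ■

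## 5. Quantitative bounds on the cost of smoothness

We now restrict attention to systems without inputs and take $y=x$. The nets above become more sensitive as $r$ grows, and we show that this is unavoidable.

**Definition 9** *Let $\tilde\varphi_t$ be the flow of a simulating net, and let $\mathcal Z$ be the set of states it visits from $\gamma(\mathcal K)$. The* expansion rate *of the simulation is*

$$\mathfrak L=\limsup_{t\to\infty}\frac1t\log\sup_{\tilde x\in\mathcal Z}\|D\tilde\varphi_t(\tilde x)\|.$$

The set $\mathcal Z$ is bounded because $\sigma$ is bounded. Hence $\mathfrak L<\infty$, by Grönwall's inequality.

**Proposition 10** *Fix $n$, $L$, and $\varepsilon$. There is a constant $C$ such that, for each $r\ge1$, a single net with a linear decoder has the following property. Let $\dot x=f(x)$ satisfy $|f|,\|Df\|\le L$ on the ball $|x|\le L$, and let the trajectories from a compact set $\mathcal K$ remain in this ball. Then the net simulates the system on $\mathcal K$ to accuracy $\varepsilon$ for all time, with a $C^r$ encoder and $\mathfrak L\le Cr$.*

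**Proof** Apply Lemma 8 to $g(\xi,t)=\varphi_{0,t}(\xi)$, with constants adjusted for the change of norm, and then apply Lemma 5.

The linearized equations are block triangular with bounded coefficients. The blocks are, in order, the constant neuron, the clock, the pair $(z,w)$, and the neuron states, which are leaky filters of the preceding variables. By variation of constants, $\mathfrak L$ is at most the largest uniform growth rate of a diagonal block.

The first and last blocks decay. The clock and the time step $h$ do not depend on $r$. Over one clock period, the block $(z,w)$ expands by at most $C_0M$, with $C_0$ independent of $r$. Since $M=4\Lambda^{2r+2}$ and $\Lambda$ is independent of $r$, the claim follows. ■

For the converse, let $a=(a_2,a_3,\dots)$ be a sequence in $[-1,1]$, and consider the system on $\mathbb C\times\mathbb R$ given by

$$\dot w=(1-|w|^2)w,\qquad\dot z=\sin z\cos z+g_a(w)\cos^2z,\qquad g_a(w)=\operatorname{Re}\sum_{l\ge2}\frac{a_lw^l}{l!}. \tag{12}$$

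Its vector field is real-analytic on $\mathbb R^3$. Let $\mathcal K$ be the closed unit ball. Trajectories from $\mathcal K$ satisfy $|w|\le1$ and $|z|<\pi/2$, so Proposition 10 applies.

**Theorem 11** *Let the $a_l$ be independent and uniform on $[-1,1]$. Almost surely, for every $r\ge1$, every simulation of (12) on $\mathcal K$ to accuracy $1$ for all time, by a net with a $C^r$ encoder and any continuous decoder, has $\mathfrak L\ge r$. In particular, no such simulation has a $C^\infty$ encoder.*

**Proof** We use a counting argument in the manner of Kolmogorov and Tikhomirov (1959), localized at the origin. There, a smooth encoder is described by finitely many numbers, whereas the boundary between the two possible limits of $z$ is not.

*Step 1 - The boundary:* The variable $Y=\tan z$ obeys $\dot Y=Y+g_a(w)$. Define

$$S_a(w(0))=-\int_0^\infty e^{-t}g_a(w(t))\,dt.$$

Then $|S_a|\le1$ on the unit disc, and

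$$Y(t)=e^t\big(Y(0)-S_a(w(0))\big)+S_a(w(t)). \tag{13}$$

If $w(0)=\rho e^{\mathrm i\phi}$ with $0<\rho<1$, the argument of $w$ is constant and $|w(t)|=\rho e^t/\sqrt{1-\rho^2+\rho^2e^{2t}}$. Thus

$$S_a(\rho e^{\mathrm i\phi})=-\sum_{l\ge2}\frac{a_lI_l}{l!}\cos l\phi,\qquad I_l=\int_0^\infty e^{-t}|w(t)|^l\,dt.$$

We have $|w(t)|\le\min(1,\rho e^t)$, and $|w(t)|\ge2^{-1/2}$ once $\rho e^t\ge1$. Hence $2^{-l/2}\rho\le I_l\le2\rho$, and $|S_a|\le2\rho$ on the circle $|w|=\rho$.

Fix $D$, and suppose that $a$ and $a'$ differ by at least $\eta$ in one of their first $D$ entries. Taking the corresponding Fourier coefficient shows that $|S_a-S_{a'}|\ge2c_D\eta\rho$ at some point $w(0)$ of this circle, where $c_D>0$ depends only on $D$. Choose $Y(0)$ halfway between the two values. The resulting initial condition $\xi$ has $|\xi|\le3\rho$.

By (13), at the time $T$ defined by

$$e^Tc_D\eta\rho=7, \tag{14}$$

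one system has $Y\ge6$ and the other has $Y\le-6$. Their $z$-coordinates then differ by at least $2\arctan6>2.8$.

*Step 2 - Countably many classes of simulations:* Consider a simulation with a $C^r$ encoder and $\mathfrak L<r$. Choose a positive rational $\lambda\in(\mathfrak L,r)$, and a polynomial $P$ within $1/10$ of the $z$-component of $\alpha$ on $\mathcal Z$. Let $\varpi$ list $\tau$, $\tilde A$, and the coefficients of $P$.

For some $t_0>0$, the bound $\|D\tilde\varphi_{t_0}\|\le e^{\lambda t_0}$ holds on a neighborhood of $\overline{\mathcal Z}$. Perturb $\varpi$ and the initial state by at most $\delta$. As long as they remain small, the state errors $d_i$ at times $it_0$ satisfy $d_{i+1}\le e^{\lambda t_0}d_i+C\delta$, and therefore $d_i\le C'\delta e^{\lambda it_0}$. So every sufficiently large integer $W$ has the following property:

$(\ast)$ For all $\xi\in\mathcal K$ and $T\ge0$, changing $\varpi$ and $\gamma(\xi)$ by at most $e^{-\lambda T}/W$ changes $P(\tilde x(T))$ by at most $1/10$.

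Take $W$ also to bound $\tilde n$, $\deg P$, $|\varpi|$, and $\|\gamma\|_{C^r(\mathcal K)}$. Let $\mathcal S(r,\lambda,W)$ be the set of sequences $a$ that admit a simulation and a polynomial with these properties. There are countably many such sets, so it suffices to show that each is null.

*Step 3 - Counting:* To each $a\in\mathcal S(r,\lambda,W)$, attach one such simulation. Record $\varpi$ and the Taylor coefficients of $\gamma$ at $0$ through degree $r-1$. For each of the finitely many values of $(\tilde n,\deg P)$, these records lie in a bounded subset of a Euclidean space of dimension at most some $D_0=D_0(r,W)$.

Choose $\kappa>0$ with $\kappa r>\lambda(\kappa+1)$, and then an integer $D>\kappa rD_0$. Put $\rho=\eta^\kappa$. With $T$ as in (14), we have $\rho^r=o(e^{-\lambda T})$ as $\eta\to0$.

Suppose that $a$ and $a'$ are separated as in Step 1, and that their records lie in the same space within distance $\rho^r$. By Taylor's theorem, their encoders differ by $O(\rho^r)$ on $|\xi|\le3\rho$, with a constant depending only on $r$ and $W$. For small $\eta$, property $(\ast)$ shows that their polynomial readouts at time $T$ differ by at most $1/10$. Each readout is within $1.1$ of the true $z$-coordinate, so these coordinates differ by at most $2.3$. This contradicts Step 1.

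Consequently, the projection of $\mathcal S(r,\lambda,W)$ onto the first $D$ entries contains at most $O(\rho^{-rD_0})=O(\eta^{-\kappa rD_0})$ points that are pairwise $\eta$-separated in the maximum norm. Since $D>\kappa rD_0$, this projection has Lebesgue measure zero, and so $\mathcal S(r,\lambda,W)$ is null.

Finally, a $C^\infty$ encoder would force $\mathfrak L\ge r$ for every $r$, whereas $\mathfrak L$ is finite. ■

**Remark 12** For almost every system (12), and any fixed accuracy $\varepsilon\le1$, the infimum of the expansion rates compatible with a $C^r$ encoder thus lies between $r$ and $Cr$. Theorem 4 concerns expressivity and gives no method of prediction: its encoder is built from the entire zero-input flow, and the initial state of the net must be set exactly. Theorem 11 shows that exponential sensitivity of the net cannot be avoided in general. It does not decide whether a particular system, such as the Lorenz system, admits a $C^\infty$ encoder.

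## References

Antonio Álvarez-López, Juan-Pablo Ortega, and Florian Rossmannek. Echo states, synchronization, and universality for continuous-time recurrent neural networks. arXiv:2612.30242, 2026.

Adrian N. Bishop. Universal time-uniform trajectory approximation for random dynamical systems with recurrent neural networks. arXiv:2211.08018, 2022.

Olivier Bournez and Amaury Pouly. A universal ordinary differential equation. *Logical Methods in Computer Science*, 16(1):28:1–28:37, 2020.

Stephen Boyd and Leon O. Chua. Fading memory and the problem of approximating nonlinear operators with Volterra series. *IEEE Transactions on Circuits and Systems*, 32(11):1150–1161, 1985.

Michael S. Branicky. Universal computation and other capabilities of hybrid and continuous dynamical systems. *Theoretical Computer Science*, 138(1):67–100, 1995.

Ken-Ichi Funahashi and Yuichi Nakamura. Approximation of dynamical systems by continuous time recurrent neural networks. *Neural Networks*, 6(6):801–806, 1993.

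S. G. Hancock. Construction of invariant sets for Anosov diffeomorphisms. *Journal of the London Mathematical Society*, 18:339–348, 1978.

Joshua Hanson and Maxim Raginsky. Universal simulation of stable dynamical systems by recurrent neural nets. *Proceedings of Machine Learning Research*, 120, 2020.

Morris W. Hirsch, Charles C. Pugh, and Michael Shub. *Invariant Manifolds*. Springer, 1977.

Andrey N. Kolmogorov. On the representation of continuous functions of many variables by superposition of continuous functions of one variable and addition. *Doklady Akademii Nauk SSSR*, 114:953–956, 1957.

Andrey N. Kolmogorov and Vladimir M. Tikhomirov. $\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces. *Uspekhi Matematicheskikh Nauk*, 14(2):3–86, 1959.

Ricardo Mañé. Orbits of paths under hyperbolic toral automorphisms. *Proceedings of the American Mathematical Society*, 73:121–125, 1979.

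Allan Pinkus. Approximation theory of the MLP model in neural networks. *Acta Numerica*, 8:143–195, 1999.

Ábel Ságodi and Il Memming Park. Universal approximation theorems for dynamical systems with infinite-time horizon guarantees. Preprint, 2026.

Hava T. Siegelmann and Eduardo D. Sontag. Analog computation via neural networks. *Theoretical Computer Science*, 131(2):331–360, 1994.

Stephen Smale. Differentiable dynamical systems. *Bulletin of the American Mathematical Society*, 73:747–817, 1967.

Eduardo D. Sontag. Neural nets as systems models and controllers. In *Workshop on Adaptive and Learning Systems*, 1992.
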